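\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\usepackage{enumitem}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\lev}{\operatorname{lev}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Almost Linear-Time Critical Observers for Petri~Nets with Semilinear Critical Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system is critically observable if its observations always determine whether the current state is critical. De Santis et al.\ and Pola et al.\ studied the property in order to detect critical states on-line, and Masopust showed that it is decidable for labeled Petri nets with finite or co-finite critical sets. We study the time that the detection itself takes. For a fixed labeled Petri net, possibly unbounded and with arbitrary unobservable transitions, we show that (i) critical observability with respect to a semilinear set implies the existence of an observer that processes $n$ events on-line in total time $n^{1+o(1)}$. Under the Strong Exponential Time Hypothesis, we show that (ii) without critical observability, no polynomial of a degree independent of the net bounds the time to decide whether a critical marking is consistent with an observation, and (iii) amortization is necessary, since for every $\delta>0$ some critically observable net has no observer that always answers the $n$th event in time $O(n^{1-\delta})$. Our proof also shows that any two disjoint reachability languages of Petri nets without unobservable transitions are separated by a language decidable in time $n^{1+o(1)}$.
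\end{abstract}

\section{Introduction}
Estimation problems for partially observed discrete-event systems have two sides. Off-line, one verifies that the observations carry enough information, as in {\em diagnosability\/}~\cite{Sampath} or {\em detectability\/}~\cite{Shu}. On-line, one has to extract this information while the system runs. For finite automata, the latter takes constant time per event once an observer automaton has been built. For unbounded Petri nets, a finite observer need not exist, and the on-line cost becomes a problem of its own.

We study this cost for {\em critical observability}, which requires that the states consistent with an observation be either all critical or all non-critical. The notion is due to De Santis et al.~\cite{DeSantis}. Pola et al.~\cite{Pola} designed {\em critical observers}, the devices that report critical states on-line, for networks of finite automata. Masopust~\cite{Masopust} extended the property to labeled Petri nets and proved it undecidable in general, but decidable for finite and co-finite critical sets. His twin-plant argument applies to all semilinear critical sets, which include the sets given by linear constraints on markings. Cong et al.~\cite{Cong} studied verification and enforcement by means of basis markings. These results leave open what a positive answer of the verification is worth for an unbounded net, that is, whether it guarantees an efficient observer.

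Two approaches are available. The first maintains the set of markings consistent with the observation. Ru and Hadjicostis~\cite{Ru} showed, under assumptions on the unobservable transitions, that the size of this set is polynomial in the length of the observation. The degree of the polynomial, however, grows with the net. The second looks for a finite-state observer, that is, for a regular separator of two Petri net languages. Such a separator always exists for disjoint coverability languages~\cite{WSTS}, and its existence is decidable for reachability languages~\cite{KeskinMeyer}. Critical observability does not imply it: consider one place that is incremented and decremented by two distinct events, with the empty marking critical. We are not aware of an earlier general bound on the time of an observer with an exponent independent of the net.

We show that every labeled Petri net that is critically observable with respect to a semilinear set has a critical observer that processes $n$ events in total time
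\[
  n\cdot 2^{O(\sqrt{\log n\log\log n})}=n^{1+o(1)}.
\]
We assume nothing about boundedness, the labeling, or the unobservable transitions. The main step is a separation theorem. It implies that any two disjoint reachability languages of Petri nets without unobservable transitions can be told apart within the same time.

We further prove two lower bounds under the Strong Exponential Time Hypothesis (SETH), both with a single critical marking. First, deciding whether this marking is consistent with an observation requires, for suitable nets, polynomial time of an arbitrarily high degree. Thus, the speed-up is due to critical observability and does not extend to marking estimation. Related lower bounds for coverability, where the system is a part of the input, are due to K\"unnemann et al.~\cite{Kunnemann}. Second, for every $\delta>0$, some critically observable net has no observer with delay $O(n^{1-\delta})$ at the $n$th event. Hence, over the class of all nets, both the total time and the worst-case delay of our observer have optimal exponents.

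Our proof builds on Leroux's inductive invariants~\cite{Leroux}, Simon's factorization trees~\cite{Simon}, and Rackoff's bound~\cite{Rackoff}. The search in Lemma~\ref{lem:round} adapts the classical argument that turns short certificates for both answers into a deterministic procedure~\cite{AUY,BI}. The case analysis in Lemma~\ref{lem:cyclic} follows the reachability algorithm of Kosaraju and Lambert~\cite{Kosaraju,Lambert}, with a rank inspired by Leroux and Schmitz~\cite{LS}; the difference is that we have to decompose each of two synchronized systems separately.

Throughout, the net is fixed. The observer can be computed from the net, but it stores the observation, and we give no useful bound on the hidden constants.

\section{Preliminaries and Definitions}
Let $\Sigma$ be an alphabet of events and $\eps$ the empty word. A {\em labeled Petri net\/} $G$ is a Petri net with a set of places $P$, an initial marking, and a labeling of the transitions by $\Sigma\cup\{\eps\}$. Transitions labeled by $\eps$ are unobservable. We write $R(G,w)$ for the set of markings reached from the initial marking by firing sequences labeled $w$, and $L(G)=\{w\mid R(G,w)\neq\emptyset\}$.

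\begin{defn}
The net $G$ is {\em critically observable\/} with respect to $C\subseteq\NN^P$ if every $w\in L(G)$ satisfies $R(G,w)\subseteq C$ or $R(G,w)\cap C=\emptyset$. A {\em critical observer\/} is then a deterministic algorithm that receives a word of $L(G)$ event by event and, after each prefix $u$ and before receiving the next event, outputs whether $R(G,u)\subseteq C$.
\end{defn}

We measure time on a random access machine with logarithmic cost. All systems and semilinear sets are fixed, and the constants in the $O$-notation may depend on them. For $N\ge4$, let $\Lambda=2^{\lceil\sqrt{\log N\log\log N}\rceil}$. This choice ensures that
\begin{equation}\label{eq:lambda}
  (\log N)^{O(\lceil\log_\Lambda N\rceil)}=\Lambda^{O(1)}.
\end{equation}

A {\em vector addition system with states\/} (VASS) with $d$ counters is a finite directed multigraph in which every edge $e$ has a label from $\Sigma\cup\{\eps\}$ and an effect $\Delta(e)\in\ZZ^d$. Labels and effects extend to paths by concatenation and addition. A {\em configuration\/} $q(x)$ consists of a state $q$ and a vector $x\in\NN^d$. A {\em run\/} is a path together with initial counter values such that the counters stay nonnegative. A configuration or a run is {\em $N$-bounded\/} if no counter exceeds $N$ in it.

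A labeled Petri net is a VASS with one main state, whose configurations are the markings, and with a cycle of two edges for each transition. The first edge is unobservable and consumes the tokens; the second carries the label and produces the tokens. Conversely, a VASS is a labeled Petri net with one place for each counter and for each state.

The {\em twin\/} $A\otimes A'$ of two VASSs has pairs of states as its states and the counters of both. It synchronizes edges labeled by the same event and interleaves unobservable edges. Two paths (runs) of $A$ and $A'$ are the projections of a path (run) of the twin iff they have the same label.

We use the following known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A {\em linear\/} set is a set $\{z_0+\sum_{i=1}^k\lambda_iz_i\mid\lambda\in\NN^k\}$ with integer vectors $z_i$; the vectors $z_1,\ldots,z_k$ are its {\em periods}. {\em Semilinear\/} sets are finite unions of linear sets. They are exactly the sets definable in Presburger arithmetic, and exactly the Boolean combinations of linear inequalities and congruences~\cite{GS}. In particular, membership in a fixed semilinear set takes time polynomial in the bit length.

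\item If a VASS has no run from a semilinear set of configurations $X$ to a semilinear set $Y$, then there is a semilinear set $I\supseteq X$ that is disjoint from $Y$ and {\em inductive}, that is, no run leaves it~\cite[Sec.~8]{Leroux}.

\item Fix the number of counters and a bound on the effects. If a VASS with $k$ states has a run from $p(x)$ to some $q(y')$ with $y'\ge y$, then it has such a run whose length is polynomial in $k$ and the entries of $y$. The polynomial does not depend on $x$~\cite{Rackoff,RosierYen}.

\item For every morphism from $\Sigma^+$ to a finite semigroup, every nonempty word has a {\em factorization tree\/} of height bounded by a constant~\cite{Simon}. This is an ordered tree whose leaves spell the word and in which every inner node has two children, or has children whose words all have the same idempotent image. Such a tree can be found by a linear number of operations~\cite{BP}.

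\item For a system of linear equations with integer coefficients, either the homogeneous system has an integer solution with all entries positive, or some integer combination of the equations gives the unknowns nonnegative coefficients, not all zero (Stiemke's lemma). Moreover, there is $\mu\ge1$ such that solvability of the system modulo $\mu$ implies its solvability in integers (by the Smith normal form)~\cite{Schrijver}.
\end{enumerate}

\section{Separation of Disjoint Systems}
An observer that is asked only once has to distinguish two disjoint languages. We solve this problem first. For the sake of induction, we give the languages a numerical parameter.

\begin{defn}
An {\em acceptor\/} $\A=(A,s,t,\alpha)$ consists of a VASS $A$ with $d$ counters, states $s$ and $t$, and a semilinear set $\alpha\subseteq\ZZ^k\times\NN^d\times\NN^d$. It {\em accepts\/} $(\theta,w)\in\ZZ^k\times\Sigma^*$ if there are $(\theta,x,y)\in\alpha$ and a run from $s(x)$ to $t(y)$ labeled $w$. It {\em $N$-accepts\/} $(\theta,w)$ if some such run is $N$-bounded. A pair $(\A,\A')$ of acceptors with the same $k$ is {\em disjoint\/} if no $(\theta,w)$ is accepted by both.

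A {\em referee\/} for a disjoint pair is an algorithm that, given $N\ge4$, $\theta\in[-N^2,N^2]^k$, and $w$ with $|w|\le N$, {\em rejects\/} one of the acceptors. The rejected acceptor must not $N$-accept $(\theta,w)$. The referee is {\em fast\/} if it runs in time $(|w|+1)\Lambda^{O(1)}$.
\end{defn}

We show that every disjoint pair has a fast referee. Primed symbols always refer to the second member of a pair. Since a referee may increase $N$, we assume that $N$ exceeds any constant we need.

We often split the two sides into cases. If, for all $i$ and $j$, we refute one of two statements $S_i$ and $S'_j$, then we have refuted all $S_i$ or all $S'_j$. We refer to this step as {\em comparing all pairs}.

We start with words of bounded length.

\begin{lem}\label{lem:fixed}
For every disjoint pair and every word $u$, there is a semilinear set that contains all $\theta$ such that $\A$ accepts $(\theta,u)$ and no $\theta$ such that $\A'$ accepts $(\theta,u)$.
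\end{lem}
\begin{IEEEproof}
Consider a VASS with counters $(\theta,z,x,z',x')$, where $\theta$ is stored as its positive and negative parts, and where $\theta$, $z$, and $z'$ never change. It executes on $x$ a path of $A$ from $s$ to $t$ labeled $u$, passes through a new state $m$, and then executes on $x'$ a path of $A'$ from $s'$ to $t'$ labeled $u$. By disjointness, no run leads from the initial state with $z=x$ and $z'=x'$ to the final state with $(\theta,z,x)\in\alpha$ and $(\theta,z',x')\in\alpha'$. Let $I$ be given by (F2).

Take the set of all $\theta$ for which there is $(\theta,z,x)\in\alpha$ such that $m(\theta,z,x,x',x')\in I$ for all $x'$. It is semilinear by (F1), and it contains $\theta$ if $\A$ accepts $(\theta,u)$. If it contained $\theta$ such that $\A'$ accepts $(\theta,u)$, then a run would lead from $I$ to the excluded final set.
\end{IEEEproof}

\subsection{Cells and Conflicts}\label{sec:cells}
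Fix VASSs $A$ and $A'$ and a semilinear inductive set $I$ of their twin. We view $I$ as a set of pairs $(c,c')$ of configurations. The {\em color\/} of a configuration consists of its state and of the residues of its counters modulo a fixed number. By (F1), we can choose this number and integer affine functions $F_1,\ldots,F_r$ and $F'_1,\ldots,F'_r$ of the counters, $r\ge1$, so that membership of $(c,c')$ in $I$ depends only on the two colors and on the outcomes of the comparisons $F_j(c)\le F'_j(c')$.

A {\em cell\/} of $A$ is a nonempty set of the form
\[
  \{c\mid c\text{ has color }\chi\text{ and }F_j(c)\in J_j\text{ for all }j\},
\]
represented by $\chi$ and the endpoints of the integer intervals $J_j$. Cells of $A'$ are defined by the functions $F'_j$. A pair of cells $(U,U')$ is {\em positive\/} if $U\times U'\subseteq I$, and {\em negative\/} if $U\times U'$ is disjoint from $I$. Nonemptiness, positivity, and negativity are Presburger conditions on the endpoints.

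Choose $b$ with $2^b\le N^2$ such that all $F_j$ and $F'_j$ map $N$-bounded configurations to $[-2^b,2^b)$, and let
\[
  H=r(b+1)=O(\log N).
\]
By a {\em partition\/} we mean a partition of $[-2^b,2^b)$ obtained by repeatedly halving intervals. Its cells are those in which every $J_j$ is an interval of the partition. All cells used below have their endpoints in this range.

Let $X,Y$ and $X',Y'$ be sets of configurations of $A$ and $A'$, respectively, where the members of $X$ and $X'$ are $N$-bounded. We access the sets only through two oracles. A {\em left oracle\/} receives a negative pair $(U,U')$ and {\em strikes\/} one of the two cells. It may strike $U$ only if $U\cap X=\emptyset$, and $U'$ only if $U'\cap X'=\emptyset$. A {\em right oracle\/} does the same for positive pairs, with $Y,Y'$ in place of $X,X'$.

In a {\em round}, we submit all negative pairs of cells of the current partition to the left oracle and all positive pairs to the right oracle. If all cells of $A$ are struck, then $X\cap Y=\emptyset$. If all cells of $A'$ are struck, then $X'\cap Y'=\emptyset$. Otherwise, the round is {\em inconclusive}. We then pick one unstruck cell on each side and halve all non-singleton intervals that occur in these two cells.

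\begin{lem}\label{lem:round}
If $c\in X\cap Y$, then every inconclusive round halves an interval containing one of $F_1(c),\ldots,F_r(c)$, and symmetrically for $c'\in X'\cap Y'$. Consequently, from any partition, at most $H+1$ rounds identify an empty set among $X\cap Y$ and $X'\cap Y'$. From the trivial partition, this takes $(\log N)^{O(1)}$ time and oracle calls.
\end{lem}
\begin{IEEEproof}
Let $U$ be the cell of the partition that contains $c$, and let $U'$ be the cell picked on the side of $A'$. No oracle strikes $U$. Since $U'$ was not struck either, $(U,U')$ is neither positive nor negative. Thus, the outcome of some comparison $F_j\le F'_j$ is not constant on $U\times U'$. The $j$th intervals of $U$ and $U'$ are then equal and not singletons. This interval contains $F_j(c)$ and is halved.

The interval containing a given integer can be halved at most $b+1$ times. Hence, if $H+1$ rounds are inconclusive, then both intersections are empty. A round adds at most $2r$ intervals, and so $O(H)$ rounds from the trivial partition produce only $(\log N)^{O(1)}$ cells.
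\end{IEEEproof}

A {\em conflict\/} is a quadruple of cells $(U,U',V,V')$, where $(U,U')$ is positive and $(V,V')$ is negative. Since $I$ is inductive, no word $u$ labels both a run of $A$ from $U$ to $V$ and a run of $A'$ from $U'$ to $V'$. To {\em settle\/} the conflict on $u$ is to name one of the two systems that has no such $N$-bounded run.

Settling is itself a task for a referee. Fix the colors of the four cells, with states $p,p',q,q'$, and let $\theta$ list the endpoints of all their intervals. Consider the acceptor on $A$ with states $p$ and $q$ and the set
\[
  \{(\theta,x,y)\mid\theta\text{ describes a conflict},\ p(x)\in U,\ q(y)\in V\},
\]
and the analogous acceptor on $A'$. They form a disjoint pair, which we call a {\em conflict pair}. There are finitely many conflict pairs, and their referees settle all conflicts. A counter that no edge changes can be removed from a conflict pair by quantifying its value existentially in this set.

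\begin{lem}\label{lem:chain}
Let $h$ be a constant and $u_1,\ldots,u_h$ words. Let $Z_0,\ldots,Z_h$ and $Z'_0,\ldots,Z'_h$ be sets of configurations such that $Z_0\times Z'_0\subseteq I$ and $Z_h\times Z'_h$ is disjoint from $I$. Assume that we can test in time $(\log N)^{O(1)}$ whether a cell meets any given one of these sets. Then we can refute that $A$ has an $N$-bounded run
\[
  c_0\xrightarrow{u_1}c_1\xrightarrow{u_2}\cdots\xrightarrow{u_h}c_h\quad\text{with all }c_i\in Z_i,
\]
or refute the analogous statement for $A'$, using $(\log N)^{O(1)}$ time and settlings of conflicts. Each conflict is settled on some $u_i$, and its cells meet $Z_{i-1},Z'_{i-1},Z_i,Z'_i$, respectively.
\end{lem}
\begin{IEEEproof}
Let $X_i$ be the set of the last configurations of $N$-bounded runs of the displayed form with $i$ in place of $h$, and similarly for $X'_i$. We construct a left oracle for $X_i,X'_i$ by induction on $i$. Given a negative pair $(V,V')$, it strikes $V$ if $V$ misses $Z_i$, and otherwise strikes $V'$ if $V'$ misses $Z'_i$. For $i=0$, one of these cases occurs.

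If neither occurs, we apply Lemma~\ref{lem:round} to $X_{i-1},X'_{i-1}$, the set $Y$ of configurations of $Z_{i-1}$ from which an $N$-bounded run labeled $u_i$ leads to $V$, and the analogous set $Y'$. Given a positive pair $(U,U')$, the right oracle strikes a cell that misses $Z_{i-1}$ or $Z'_{i-1}$, respectively; if there is none, it settles $(U,U',V,V')$ on $u_i$. The outcome $X_{i-1}\cap Y=\emptyset$ means that $V\cap X_i=\emptyset$, and symmetrically on the other side.

Finally, we apply Lemma~\ref{lem:round} to $X_h,X'_h$ with $Y=Z_h$ and $Y'=Z'_h$. A right oracle exists because, in every positive pair, the first cell misses $Z_h$ or the second misses $Z'_h$. The calls are nested to depth $h+1$, which is a constant.
\end{IEEEproof}

\subsection{Reduction to Cyclic Pairs}
Halving the word recursively by Lemma~\ref{lem:chain} would lose a polylogarithmic factor on each of $\log|w|$ levels, which is too much. We use a factorization tree to cut at better places.

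For a pair of acceptors, we call a path of the twin {\em complete\/} if it leads from $(s,s')$ to $(t,t')$. The {\em rank\/} of the pair is the least $\rho\ge0$ such that the effects of complete paths lie in finitely many affine spaces of dimension at most $\rho$. The pair is {\em cyclic\/} if $(s,s')$ and $(t,t')$ belong to the same strongly connected component of the twin. By the counters of a pair we mean the counters of its twin.

\begin{lem}\label{lem:reduction}
If all cyclic disjoint pairs with $D$ counters and rank at most $\rho$ have fast referees, then so do all disjoint pairs with $D$ counters and rank at most $\rho$.
\end{lem}
\begin{IEEEproof}
Take such a pair. We extend $A$ and $A'$ by copies $z$ and $z'$ of their counters that no edge changes and that store the initial values. By disjointness, the extended twin has no run from a pair $(s(x,x),s'(x',x'))$ to a pair $(t(y,z),t'(y',z'))$ with $(\theta,z,y)\in\alpha$ and $(\theta,z',y')\in\alpha'$ for some $\theta$. Let $I$ be given by (F2).

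We add to $I$ all configurations whose state has no path to $(t,t')$, and then remove all those whose state has no path from $(s,s')$. This preserves the properties in (F2). If now a conflict has states $p,p',q,q'$ and the twin has a path from $(p,p')$ to $(q,q')$, then it also has paths from $(s,s')$ to $(p,p')$ and from $(q,q')$ to $(t,t')$. Hence, after the removal of $z$ and $z'$, the conflict pair has $D$ counters and rank at most $\rho$. If it is cyclic, it has a fast referee by assumption.

Given $(\theta,w)$, we apply Lemma~\ref{lem:chain} with $h=1$, $Z_0=\{s(x,x)\mid x\ge0\}$, $Z_1=\{t(y,z)\mid(\theta,z,y)\in\alpha\}$, and the analogous primed sets. It thus suffices to settle conflicts on $w$ in time $(|w|+1)\Lambda^{O(1)}$. For $|w|\le1$, this is done by Lemma~\ref{lem:fixed} applied to the conflict pairs.

Map every nonempty word to the relation consisting of the pairs of states of $A$, and of $A'$, connected by a path with this label. This is a morphism. We compute a factorization tree of $w$ by (F4) and show, by induction on the height of a node, that conflicts on its word $u$ can be settled in time $|u|\Lambda^{O(1)}$. Leaves have been treated. For a node with two children, we use Lemma~\ref{lem:chain} with $h=2$, with the cells of the conflict as the outer sets, and with no restriction in the middle.

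Consider a node whose children have the same idempotent image. A {\em segment\/} is the concatenation of the words of one or more consecutive children. All segments have the same image, a transitive relation that we denote by $\to$. The {\em level\/} of a state $q$ is
\[
  \lev(q)=|\{q\}\cup\{p\mid p\to q\}|.
\]
If $p\to q$, then $\lev(p)\le\lev(q)$, and equality implies $q\to p$. A conflict with states $p,p',q,q'$ is settled on a segment at once unless $p\to q$ and $p'\to q'$. In the remaining case, its {\em gap\/} is
\[
  g=\lev(q)-\lev(p)+\lev(q')-\lev(p'),
\]
a nonnegative number bounded by a constant. We show by induction on $g$ that the conflict can be settled on every segment $u$ in time $|u|\Lambda^{O(1)}$.

If $g=0$, then $q\to p$ and $q'\to p'$. The word $u$ thus labels paths of the twin from $(p,p')$ to $(q,q')$ and back. The conflict pair is cyclic, and we use its fast referee.

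Let $g>0$, and let $u$ consist of $m$ children. If $m=1$, we use the induction on the height. Otherwise, we split $u$ into segments $u_1,\ldots,u_k$, $k\le\Lambda$, of at most $\lceil m/\Lambda\rceil$ children each. A {\em profile\/} of $A$ is a nondecreasing sequence of $k+1$ levels from $\lev(p)$ to $\lev(q)$, and similarly for $A'$. There are $\Lambda^{O(1)}$ profiles, and the levels of every relevant run at the boundaries of the segments $u_i$ form a profile. By comparing all pairs, it suffices to refute, for every pair of profiles, that an $N$-bounded run follows the first or that one follows the second.

To do so, we cut $u$ at both ends of every $u_i$ on which one of the two profiles grows. This gives at most $2g+1$ pieces. We apply Lemma~\ref{lem:chain} to them, with the cells of the conflict as the outer sets and with the inner sets consisting of the configurations of the levels prescribed by the profiles. A conflict that arises on a piece is settled at once, or its gap is the total growth of the two profiles on that piece. This gap is smaller than $g$ unless the piece is a single $u_i$ on which all the growth of both profiles takes place. For each $i$, only one pair of profiles has this property.

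Therefore, the worst-case time $T(u)$ for gap $g$ satisfies
\[
  T(u)\le(\log N)^{O(1)}\sum_{i=1}^kT(u_i)+|u|\Lambda^{O(1)},
\]
where the last term covers all conflicts of smaller gaps. The constants do not change along this recursion, because we use the same set $I$ throughout. The depth of the recursion is at most $\lceil\log_\Lambda N\rceil$, and so $T(u)\le|u|\Lambda^{O(1)}$ by~\eqref{eq:lambda}. Since the inductions on the gap and on the height have a constant number of steps, the proof is complete.
\end{IEEEproof}

\subsection{Cyclic Pairs}
We need a standard consequence of Rackoff's bound, cf.~\cite{LS}. A path is {\em $\Theta$-high\/} from initial values $x$ if every counter, started from its value in $x$, exceeds $\Theta$ at some moment and is nonnegative until then.

\begin{lem}\label{lem:high}
For every VASS and every $L$, there is $\Theta$ with the following property. If a path starting in $p$ is $\Theta$-high from $x$, then some run from $p(x)$ ends with all counters at least $L$.
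\end{lem}
\begin{IEEEproof}
We use induction on the number of counters, the case of no counters being trivial. Let $i$ be a counter that exceeds $\Theta$ first. Up to that moment, the path is a run. The rest of the path is high, for $\Theta$ and all smaller thresholds, in the VASS without the counter $i$. For $\Theta$ large enough, the induction hypothesis gives a run of this smaller VASS that brings the other counters to at least $L$. By (F3), its length can be bounded independently of the starting values. If $\Theta$ is also large with respect to this bound, the counter $i$ stays at least $L$ along the run.
\end{IEEEproof}

\begin{lem}\label{lem:cyclic}
A cyclic disjoint pair with $D$ counters and rank $\rho$ has a fast referee, provided that this holds for all disjoint pairs with fewer than $D$ counters and for all disjoint pairs with $D$ counters and rank less than $\rho$.
\end{lem}
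\begin{IEEEproof}
By comparing all pairs, we may assume that $\alpha$ and $\alpha'$ are linear. We use induction on their total number of periods. Write their elements as $(\theta(\lambda),x(\lambda),y(\lambda))$ and $(\theta'(\lambda'),x'(\lambda'),y'(\lambda'))$, which are affine functions of the coefficients of the periods. Let $E$ be the set of edges of the strongly connected component of $(s,s')$ in the twin. Complete paths use only these edges. Consider the system
\begin{equation}\label{eq:system}
\begin{gathered}
  \theta(\lambda)=\theta'(\lambda'),\\
  (x(\lambda),x'(\lambda'))+\sum_{e\in E}\varphi_e\Delta(e)=(y(\lambda),y'(\lambda')),\\
  \varphi\text{ is a flow of value one from }(s,s')\text{ to }(t,t'),
\end{gathered}
\end{equation}
in the unknowns $\lambda,\lambda',\varphi$. The last line stands for Kirchhoff's equations satisfied by the edge counts of complete paths. We distinguish the two cases of (F5).

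{\em Case 1: Some combination of the equations has nonnegative coefficients, not all zero.} Let $a$, $(f,f')$, and $\psi$ be the multipliers of the three lines. Then
\begin{align*}
  a\cdot\theta(\lambda)-f\cdot(y(\lambda)-x(\lambda))&=\eta_0+\eta\cdot\lambda,\\
  -a\cdot\theta'(\lambda')-f'\cdot(y'(\lambda')-x'(\lambda'))&=\eta'_0+\eta'\cdot\lambda',\\
  (f,f')\cdot\Delta(e)+\psi(\mathrm{head}(e))-\psi(\mathrm{tail}(e))&=\sigma(e)
\end{align*}
for integers $\eta_0,\eta'_0$ and nonnegative integer vectors $\eta,\eta',\sigma$, not all zero. We extend $\sigma$ additively to paths. There is a constant $\gamma$ such that every complete path $\tau$ with projections $\pi$ and $\pi'$ satisfies
\begin{equation}\label{eq:slack}
  f\cdot\Delta(\pi)+f'\cdot\Delta(\pi')=\sigma(\tau)+\gamma\ge\gamma.
\end{equation}
Let $K=|\eta_0|+|\eta'_0|+|\gamma|$.

Given $(\theta,w)$, the referee rejects $\A$ if $w$ labels no path from $s$ to $t$, and similarly for $\A'$. Otherwise, let $m$ be the minimum of $f\cdot\Delta(\pi)$ over all such paths $\pi$, and let $m'$ be the analogous minimum for $A'$. Both are finite by~\eqref{eq:slack}. They are therefore attained by paths without unobservable cycles, and dynamic programming along $w$ finds them by $O(|w|+1)$ operations.

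If $\A$ accepts $(\theta,w)$ by means of $\lambda$ and $\pi$, then
\begin{equation}\label{eq:accept}
  a\cdot\theta=\eta_0+\eta\cdot\lambda+f\cdot\Delta(\pi)\ge\eta_0+m.
\end{equation}
The referee thus rejects $\A$ if $a\cdot\theta<\eta_0+m$. Symmetrically, it rejects $\A'$ if $-a\cdot\theta<\eta'_0+m'$. Assume that neither happens. If $\A$ accepts by means of $\lambda$ and $\pi$, we combine $\pi$ with a path attaining $m'$ into a complete path $\tau$. By~\eqref{eq:slack} and~\eqref{eq:accept},
\begin{equation}\label{eq:K}
  \eta\cdot\lambda+\sigma(\tau)=a\cdot\theta-\eta_0+m'-\gamma\le K.
\end{equation}
The symmetric bound holds if $\A'$ accepts.

If $\eta$ has a positive entry, then~\eqref{eq:K} bounds the corresponding entry of $\lambda$ by $K$. We replace $\alpha$ by the $K+1$ linear sets in which this entry is fixed, use the induction on the number of periods, and compare all pairs. We proceed in the same way if $\eta'\neq0$.

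Otherwise, $\sigma(e)>0$ for some $e\in E$. Let $\A_*$ be the acceptor with the set $\alpha$ whose control graph follows a complete path $\tau$ of the twin and checks that $\sigma(\tau)\le K$, and which updates only the counters of $A$. Define $\A'_*$ symmetrically. They accept subsets of what $\A$ and $\A'$ accept, and so they form a disjoint pair with $D$ counters. By~\eqref{eq:K}, if $\A$ $N$-accepts the present input, then so does $\A_*$, and similarly for $\A'$. The referee can therefore call a referee for $(\A_*,\A'_*)$, and it remains to show that this pair has rank less than $\rho$.

Let $W$ be the vector space spanned by the effects of closed paths at $(s,s')$ in the original twin. Such paths can be repeated at the beginning of a complete path, and hence $\dim W\le\rho$. Since there is a path from $(t,t')$ to $(s,s')$, the effects of all complete paths lie in one translate of $W$. The functional $(f,f')$ is nonzero on $W$, because it is positive on a closed path through $e$.

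A complete path of the new pair gives two complete paths $\tau_1$ and $\tau_2$ of the original twin with the same label and with $\sigma(\tau_1),\sigma(\tau_2)\le K$. Its effect is that of a complete path $\tau_3$ combining the first projection of $\tau_1$ with the second projection of $\tau_2$. Let $\tau_4$ combine the other two projections. By~\eqref{eq:slack},
\[
  \sigma(\tau_3)+\sigma(\tau_4)=\sigma(\tau_1)+\sigma(\tau_2)\le2K.
\]
Thus, $(f,f')\cdot\Delta(\tau_3)$ is an integer between $\gamma$ and $\gamma+2K$. The effects for the new pair therefore lie in finitely many affine spaces of dimension $\dim W-1<\rho$.

{\em Case 2: The homogeneous system has a positive solution.} Let $\mu$ be the modulus given by (F5) for~\eqref{eq:system}. We call a counter {\em initially fixed\/} if its entry in $x(\lambda)$ or $x'(\lambda')$ is constant, and {\em finally fixed\/} if its entry in $y(\lambda)$ or $y'(\lambda')$ is constant. A path of $A$, of $A'$, or of the twin is {\em high\/} if it is $\Theta$-high on its initially fixed counters from their initial values, and its reversal, with negated effects, is $\Theta$-high on its finally fixed counters from their final values.

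We choose $\Theta$ by Lemma~\ref{lem:high}, applied to the component $E$ restricted to the initially fixed counters and to its reversal restricted to the finally fixed counters. We take $L$ so large that these counters remain above their fixed values after a return to $(s,s')$, respectively $(t,t')$, along a simple path. The existence of a high complete path then implies that of
\begin{itemize}
\item a closed path $\omega_+$ at $(s,s')$ that, on the initially fixed counters, is a run from their initial values and increases each of them, and
\item a closed path $\omega_-$ at $(t,t')$ that, on the finally fixed counters, is a run to their final values and decreases each of them.
\end{itemize}

We say that $\A$ {\em nearly accepts\/} $(\theta,w)$ if there are $\lambda$ and a high path $\pi$ from $s$ to $t$ labeled $w$ such that $\theta\equiv\theta(\lambda)$ and $x(\lambda)+\Delta(\pi)\equiv y(\lambda)$ modulo $\mu$, and similarly for $\A'$. For each residue of $\theta$, this is a regular property of $w$, since the exact value of a counter has to be followed only until it exceeds $\Theta$. We claim that $\A$ and $\A'$ never nearly accept the same input.

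Assume that they do. The two paths combine into a high complete path, and so $\omega_+$ and $\omega_-$ exist. Moreover, \eqref{eq:system} is solvable modulo $\mu$, and hence in integers. Take a positive homogeneous solution, with flow $\varphi^+$, and let $X^+$ and $Y^+$ be the values at it of the linear parts of $(x,x')$ and $(y,y')$. These vectors are nonnegative, and they are positive on the counters that are not initially, respectively finally, fixed. We scale the solution so that
\[
  S=X^++\Delta(\omega_+)\quad\text{and}\quad S'=Y^+-\Delta(\omega_-)
\]
are positive in all entries and $\varphi^+$ exceeds, on every edge, the total count of that edge in $\omega_+$ and $\omega_-$. By Euler's theorem, the excess is the edge count of a closed path $\omega$ at $(s,s')$. Its effect is $S'-S$.

By adding a multiple of the homogeneous solution, we make the integer solution of~\eqref{eq:system} positive. Its flow is then the edge count of a complete path $\tau$. We also make its initial and final vectors $X$ and $Y$ so large on the counters that are not fixed that $\omega_+$ is a run from $X$ and $\omega_-$ is a run to $Y$. For large $n$, the path
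\[
  \omega_+^n\,\omega^n\,\tau\,\omega_-^n
\]
is a run from $X+nX^+$ to $Y+nY^+$. Indeed, with $0\le j\le n$, the copies of $\omega_+$ start at vectors $X+(n-j)X^++jS\ge X$. The copies of $\omega$ and the path $\tau$ start at vectors $X+(n-j)S+jS'$, whose entries are at least $n$. The copies of $\omega_-$ end at vectors $Y+(n-j)S'+jY^+\ge Y$. The endpoints of this run come from a nonnegative solution of~\eqref{eq:system}, and so both acceptors accept its label with the same parameter. This contradicts disjointness and proves the claim.

The referee finds, by two finite automata, an acceptor that does not nearly accept the input, say $\A$. No accepting run of $\A$ on this input is high, and hence each of them has a counter that never exceeds $\Theta$. For each counter and each choice of its initial and final values in $\{0,\ldots,\Theta\}$, we form an acceptor that keeps this counter, bounded by $\Theta$, in its control states. Together with $\A'$, each of these acceptors forms a disjoint pair with fewer than $D$ counters. The referee calls their fast referees and compares all pairs.
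\end{IEEEproof}

\subsection{Results}
We can now prove the separation theorem.

\begin{thm}\label{thm:referee}
Every disjoint pair of acceptors has a fast referee, which can be computed from the pair.
\end{thm}
\begin{IEEEproof}
We use lexicographic induction on the number of counters and the rank. Lemma~\ref{lem:cyclic} gives the induction step for cyclic pairs, and Lemma~\ref{lem:reduction} extends it to all pairs. The sets given by (F2) can be found by enumerating Presburger formulas, and all other constructions in the proofs are effective.
\end{IEEEproof}

A {\em reachability language\/} of a labeled Petri net $G$ is the set of words $w$ such that $R(G,w)$ meets a given semilinear set of final markings. If $G$ has no unobservable transitions, then all runs labeled $w$ are $O(|w|+1)$-bounded. Theorem~\ref{thm:referee} with an empty parameter thus gives the following.

\begin{cor}
Let $L_1$ and $L_2$ be disjoint reachability languages of labeled Petri nets without unobservable transitions. Then some language that contains $L_1$ and is disjoint from $L_2$ is decidable in time $n\cdot2^{O(\sqrt{\log n\log\log n})}$. In particular, $L_1$ itself is decidable in this time if $L_2$ is its complement.
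\hfill\IEEEQED
\end{cor}

\section{Critical Observers for Petri Nets}
Calling a referee after every event gives only a total time of $n^{2+o(1)}$. To do better, we use that, in a critically observable net, one run explains the answers for all prefixes of the observation. The halvings of Lemma~\ref{lem:round} can therefore be charged to the same configuration over a whole period of time.

\subsection{The Observer}
The following is our main result.

\begin{thm}\label{thm:main}
Let $G$ be a labeled Petri net that is critically observable with respect to a semilinear set $C$. Then $G$ has a critical observer, computable from $G$ and $C$, that processes the first $n$ events in total time $n\cdot2^{O(\sqrt{\log n\log\log n})}$.
\end{thm}
\begin{IEEEproof}
We may assume that a bound $n$ on the length of the observation is known. Otherwise, whenever the bound is exceeded, we double it and process the stored observation again, which changes the total time by a constant factor. The answer for the empty word is a constant.

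Let $A$ be the VASS of $G$, with the initial marking $c_0$. By critical observability, $A\otimes A$ has no run from $(c_0,c_0)$ to a pair consisting of a marking in $C$ and a marking outside $C$, cf.~\cite{Masopust}. Let $I$ be given by (F2). We use the notions of Section~\ref{sec:cells} for this set, with $A'=A$.

Apply (F3) to the product of $A$ with the automaton that reads a single word $w$. It gives a number $N\ge n$, polynomial in $n$, such that every $w\in L(G)$ with $|w|\le n$ labels an $N$-bounded run from $c_0$. Fix the observation $w$ and one such run. The run serves only for the analysis and is unknown to the observer. Let $c_i$ be its marking just after the $i$th event, and let $v_i=1$ if $c_i\in C$ and $v_i=0$ otherwise. By critical observability, $v_i$ is the required output at time $i$.

Let $h=\lceil\log_\Lambda n\rceil$. We organize the times into a complete $\Lambda$-ary tree of {\em periods}. The root is $(0,\Lambda^h]$, and a period $(l,l+\Lambda^j]$ of height $j>0$ is divided into $\Lambda$ consecutive children of equal length. A {\em monitor\/} for a period $(l,l+\Lambda^j]$ and a positive pair $(U,U')$ is an on-line algorithm with the following task. At each time $i$ of the period, knowing the first $i$ events and $v_1,\ldots,v_{i-1}$, it correctly refutes one of the statements
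\begin{align}
  &c_l\in U\ \text{ and }\ v_i=1,\label{eq:one}\\
  &c_l\in U'\ \text{ and }\ v_i=0.\label{eq:zero}
\end{align}

For the root, let $U$ and $U'$ be the cells with singleton intervals that contain $c_0$. They form a positive pair, because $(c_0,c_0)\in I$. The answer of their monitor at time $i$ determines $v_i$. The observer outputs this value and stores it for all monitors to use from time $i+1$ on. By induction on $i$, the stored values are correct. It remains to construct the monitors, which we do by induction on the height.

If $j=0$, the period has one event. Consider the acceptors whose parameter describes a positive pair $(U,U')$ of given colors and which accept by runs from $U$ to a marking in $C$ and by runs from $U'$ to a marking outside $C$, respectively. They are disjoint by the choice of $I$. Their referee from Theorem~\ref{thm:referee}, applied to the event, refutes~\eqref{eq:one} or~\eqref{eq:zero}.

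If $j>0$, the monitor treats each child $(m,m+\Lambda^{j-1}]$ separately. For a time $i$ in this child, define four sets, each of which is $\{c_m\}$ if the corresponding condition holds and empty otherwise:
\begin{align*}
  X&\colon\ c_l\in U, & Y_i&\colon\ v_i=1,\\
  X'&\colon\ c_l\in U', & Y'_i&\colon\ v_i=0.
\end{align*}
Then~\eqref{eq:one} is false iff $X\cap Y_i=\emptyset$, and~\eqref{eq:zero} is false iff $X'\cap Y'_i=\emptyset$. Although the monitor does not know these sets, it can implement oracles for them.

Given a negative pair $(V,V')$, the left oracle settles the conflict $(U,U',V,V')$ on the events $l+1,\ldots,m$ by Theorem~\ref{thm:referee}. If there is no $N$-bounded run from $U$ to $V$ with this label, then $V\cap X=\emptyset$, and symmetrically on the other side. The answers do not depend on $i$, and so each is computed once and stored.

Given a positive pair $(W,W')$, the right oracle asks the monitor for the child and $(W,W')$. Its answer at time $i$ says precisely that $W\cap Y_i=\emptyset$ or that $W'\cap Y'_i=\emptyset$. This monitor is created when it is first needed, brought up to date from the stored events and outputs, and then kept running until the child ends.

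At the beginning of the child, the monitor takes the trivial partition and sets $k_0=k_1=0$. At time $i$, it refutes~\eqref{eq:one} if $k_1>H$, and otherwise refutes~\eqref{eq:zero} if $k_0>H$. If neither holds, it obtains its answer from at most $H+1$ rounds by Lemma~\ref{lem:round}, continuing with the partition left from the previous time. Once $v_i$ is known, it adds the number of inconclusive rounds made at time $i$ to $k_{v_i}$.

To see that this is correct, assume that $c_l\in U$. Then $c_m\in X\cap Y_i$ at all times $i$ of the child with $v_i=1$. By Lemma~\ref{lem:round}, every round counted in $k_1$ halves an interval containing one of $F_1(c_m),\ldots,F_r(c_m)$. These numbers do not depend on $i$, and hence $k_1\le H$. Thus, $k_1>H$ proves that $c_l\notin U$. In the same way, $k_0>H$ proves that $c_l\notin U'$.

Rounds are started only at times when $k_0,k_1\le H$, and so there are at most $3H+1$ inconclusive rounds during the whole child. Consequently, only $(\log N)^{O(1)}$ distinct pairs of cells occur in it. Each pair costs one call of a referee on fewer than $\Lambda^j$ events or one monitor of height $j-1$. The remaining work is $(\log N)^{O(1)}$ per event. The total time $T_j$ of a monitor of height $j$ therefore satisfies $T_0=\Lambda^{O(1)}$ and
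\[
  T_j\le\Lambda\,(\log N)^{O(1)}\bigl(T_{j-1}+\Lambda^j\Lambda^{O(1)}\bigr),
\]
with constants independent of $j$. Dividing by $\Lambda^j$ and using~\eqref{eq:lambda}, we obtain $T_h\le\Lambda^h\Lambda^{O(1)}=n\Lambda^{O(1)}$. Since $N$ is polynomial in $n$, this is the claimed bound.
\end{IEEEproof}

The observer spends amortized time $n^{o(1)}$ per event, and at most $n^{1+o(1)}$ on the $n$th event alone. We do not know whether the factor $n^{o(1)}$ can be made polylogarithmic.

\subsection{Lower Bounds}
We now show that neither critical observability nor amortization can be omitted. SETH states that, for every $\delta>0$, there is $k$ such that satisfiability of $k$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$~\cite{IPZ}. The {\em orthogonal vectors\/} problem asks, for two sets of $m$ vectors from $\{0,1\}^{\lceil c\log m\rceil}$, whether some vector of the first set is orthogonal to some vector of the second. Under SETH, for every $\delta>0$, there is $c$ such that this problem cannot be solved in time $O(m^{2-\delta})$~\cite{Williams,IPZ}.

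Both reductions use a VASS with $d$ {\em registers}. Register $j$ consists of four counters $x_j,\bar x_j,y_j,\bar y_j$, initially zero. The event $a$ increments, for every $j$, one of $x_j$ and $y_j$. The event $b$ decrements, for every $j$, one of the four counters. A {\em field\/} is a nonempty word over $\{0,1\}$ followed by $\#$, and a {\em block\/} is a sequence of $d$ fields. In the $j$th field of a block, the system nondeterministically {\em selects\/} one bit. Every earlier bit of the field moves a token from $x_j$ to $\bar x_j$, and every later bit moves a token from $y_j$ to $\bar y_j$. Just before a field, and only then, unobservable edges may move tokens back.

After $a^g$ and before the first $b$, the {\em value\/} $i_j=x_j+\bar x_j$ of register $j$ is constant, and $y_j+\bar y_j=g-i_j$. Hence, no field with more than $g+1$ bits can be read. A {\em full\/} field, one with exactly $g+1$ bits, can always be read. Its selected bit is necessarily the one at position $i_j$, counted from zero.

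\begin{thm}\label{thm:estimation}
Under SETH, for every integer $c\ge1$, there are a labeled Petri net $G$ and a marking $M$ such that no algorithm decides, for $w\in L(G)$, whether $M\in R(G,w)$ in time $O(|w|^c)$.
\end{thm}
\begin{IEEEproof}
Let $d=2c$. The system reads $a^g$, then a sequence of blocks, in each of which it must select at least one $1$, and then the event $\$$. This leads it to a final state, in which it reads the events $b$. The marking $M$ is the final state with all counters zero. To make every word belong to $L(G)$, we let the system initially choose a sink state that reads all events.

Given a $k$-CNF formula with $v$ variables, we may assume that $d$ divides $v$. We split the variables into $d$ equal groups and number the assignments of each group by $0,\ldots,g$, where $g=2^{v/d}-1$. For every clause, we write a block of full fields whose $j$th field has $1$ at position $i$ iff the $i$th assignment of the $j$th group satisfies the clause. Let $w$ consist of $a^g$, these blocks, and $\$b^g$. Then $M\in R(G,w)$ iff the formula is satisfiable. Since $|w|=2^{v/d}v^{O(k)}$, time $O(|w|^c)$ would decide satisfiability in time $2^{v/2}v^{O(k)}$ for every $k$, contrary to SETH.
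\end{IEEEproof}

\begin{thm}\label{thm:delay}
Under SETH, for every $0<\delta<1$, there is a labeled Petri net that is critically observable with respect to a single marking and has no critical observer that always processes the $n$th event in time $O(n^{1-\delta})$.
\end{thm}
\begin{IEEEproof}
Choose $c$ such that orthogonal vectors cannot be solved in time $O(m^{2-\delta/4})$, and let $d\ge4c/\delta$. The system has $d$ registers and one more counter $z$. Its control admits only prefixes of words
\[
  a^g\,B_1\cdots B_m\,\$\,Q\,b^{g'},
\]
where $g,m,g'$ are arbitrary, $B_1,\ldots,B_m,Q$ are blocks, and every field of $Q$ contains exactly one $1$. It starts by choosing one of two modes unobservably. In both modes, all bits selected in $Q$ must be $1$.

In mode~1, the system must select at least one $1$ in every $B_i$, and every unselected bit of $Q$ adds two to $z$. In mode~0, it guesses one block $B_i$, in which it must select only zeros, and every unselected bit of this block or of $Q$ adds one to $z$. Each mode has one final state, entered at the end of $Q$, in which every event $b$ also subtracts $2d$ from $z$. The critical marking is the final state of mode~1 with all counters zero.

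We show that the net is critically observable. Let some run labeled $w$ reach the critical marking. Then $w$ has the displayed form with $g'=g$, and so every run labeled $w$ ends in a final state with empty registers. In every such run, $z$ gains at most $2dg$ and loses exactly $2dg$. Hence, it ends at zero, and all fields of $Q$, and in mode~0 also of the guessed block, are full. Every run in mode~1 thus ends in the critical marking. A run in mode~0 would have the same register values as the critical run, since $Q$ determines them. The two runs would select the same bits in the guessed block, which is impossible, because one of them selects a $1$ there and the other does not.

Now take an instance of orthogonal vectors. Padding with zeros, we split every vector into $d$ parts of equal length, and we identify the possible parts with $0,\ldots,g$, where $g=O(m^{c/d})$. For the $i$th vector of the first set, the $j$th field of $B_i$ is full and has $1$ exactly at the positions that are not orthogonal to the $j$th part of the vector. For a vector $y$ of the second set, the $j$th field of $Q_y$ is full and marks the $j$th part of $y$. The word $a^gB_1\cdots B_m\$Q_yb^g$ can be read in mode~0 if some vector of the first set is orthogonal to $y$, and in mode~1 otherwise. It therefore belongs to $L(G)$, and the last output of an observer tells which is the case.

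We run the observer once on the common prefix of these words. For each $y$, we continue with $Q_yb^g$ and then undo the changes to the memory, as is usual in lower bounds for dynamic problems~\cite{AV}. Altogether, we process $O(m^{1+\delta/4})$ events. With the assumed delay, this takes time $m^{(1+\delta/4)(2-\delta)}\le m^{2-\delta/2}$ up to polylogarithmic factors, contrary to the choice of $c$.
\end{IEEEproof}

\end{document}
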